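# From Smart Restarts to Optimal Runtime Guarantees for the Parameter-less Compact Genetic Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the compact genetic algorithm (cGA) with any population size $\mu\ge\tilde\mu$ solves a problem within $\mu T$ evaluations with probability at least $p$. For $p$ close to one and unknown $\tilde\mu$ and $T$, the smart-restart cGA of Doerr and Zheng has expected runtime $O(\tilde\mu T2^\Delta)$, where $\Delta$ measures how badly its budget factor was chosen. The parallel-run cGA has expected runtime $O(\tilde\mu T\log(\tilde\mu T))$.

We give a restart scheme that reduces the factor $2^\Delta$ to $O(\Delta\log^2\Delta)$, keeps the parallel-run guarantee, and works for every unknown $p>0$. We then determine, for each fixed $p$ and up to constant factors, all guarantees in terms of $\tilde\mu$ and $T$ that any black-box algorithm can have. In particular, a factor $O(\Delta\log\Delta)$ is impossible. The worst-case price of not knowing the parameters is one logarithmic factor when $p$ is fixed, and two when $p$ is unknown.

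## 1 Introduction

The compact genetic algorithm [HLG99] is an estimation-of-distribution algorithm with a single parameter, the hypothetical population size $\mu$. When $\mu$ is small, sampling noise drives the frequencies to the boundaries before the fitness can guide them. This effect, called genetic drift, sets in after $\Theta(\mu^2)$ iterations [DZ20b]. When $\mu$ is large, the runtime typically grows linearly in $\mu$ [Dro06, SW19, Doe21]. One would therefore like to run the cGA just above a threshold $\tilde\mu$, at a cost of $\tilde\mu T$, but neither $\tilde\mu$ nor $T$ is known.

Automatic population sizing goes back at least to Harik and Lobo [HL99]. For the cGA, two general guarantees exist. Doerr [Doe21] shares the time equally among parallel runs and loses a factor $O(\log(\tilde\mu T))$. Doerr and Zheng [DZ20a] increase $\mu$ geometrically and stop each run after time $b\mu^2$. Their main theorem, later stated for other heuristics as well [ZD23], bounds the loss by $O(2^\Delta)$, where
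$$\Delta=\bigl|\log_2(b\tilde\mu/T)\bigr|.$$
Neither bound implies the other, and both schemes need a known lower bound on the success probability $p$. To our knowledge, it was open whether any loss is necessary for an algorithm that inspects the fitness values and frequencies of its runs.

More is known about abstract restart problems. Luby, Sinclair, and Zuckerman [LSZ93] proved that an unknown runtime distribution costs a logarithmic factor; see also [Kir09]. Ashur and Har-Peled [AH25] describe such schedules by areas under a hyperbola. Schönenberger and Beyer [SB25] treat a single unknown threshold for the population size. Lower bounds in these models rely on runs that reveal nothing but success or failure, so they do not apply to algorithms with access to the fitness function.

**Our contribution:** We propose the *weighted-restart cGA*. For every constant $p>0$, which it need not know, its expected runtime is
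$$O\Bigl(\tilde\mu T\,\min\bigl\{(\Delta+1)\log^2(\Delta+2),\ \log(2\tilde\mu T)\bigr\}\Bigr).$$
This improves the dependence on $\Delta$ in [DZ20a, ZD23] exponentially and includes the bound of [Doe21]. For arbitrary $p$, the expected runtime is $O(V\log^2(2V))$ with $V=\tilde\mu T/p$ (Theorem 2).

Our lower bounds concern the actual cGA on deterministic pseudo-Boolean functions, and they hold against all black-box algorithms. For fixed $p$, a guarantee $O(R(\tilde\mu,T))$ is attainable if and only if the rectangles $[0,\tilde\mu]\times[0,T]$ with $R(\tilde\mu,T)\le\lambda$ cover an area of $O(\lambda)$. In particular, a nondecreasing loss $\varphi(\Delta)$ is attainable if and only if $\sum_d1/\varphi(d)$ converges (Corollary 7). For unknown $p$, the order $V\log^2V$ is optimal in the worst case (Corollary 8).

The upper bounds adapt two classic ideas: the schedules of [LSZ93], and the use of summable weights in universal and unbounded search [Lev73, BY76]. The main new idea lies in the lower bounds. We construct functions on which a single sample of the cGA carries information about the age and the population size of its run, and we use this information to hide the optima.

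Section 2 fixes the setting and Section 3 describes the new algorithm. Sections 4 and 5 prove the upper and the lower bounds, and Section 6 concludes.

## 2 Preliminaries

### 2.1 The Compact Genetic Algorithm

We maximize functions $f:\{0,1\}^n\to\mathbb R$. The cGA with real parameter $\mu\ge1$ starts with the frequency vector $\tau^0=(\frac12,\dots,\frac12)$. For $t=0,1,\dots$, it samples $X^t$ and $Y^t$ independently from the product distribution with marginals $\tau^t$. The *winner* is $X^t$ if $f(X^t)\ge f(Y^t)$, and $Y^t$ otherwise. The next vector $\tau^{t+1}$ is $\tau^t+(\text{winner}-\text{loser})/\mu$, with each entry capped to $[1/n,1-1/n]$.

The runtime is the number of evaluations until an optimum is evaluated. Note that $X^t$ is evaluation number $2t+1$.

### 2.2 The Parallel-run and the Smart-Restart cGA

A *triple* is a tuple $(\tilde\mu,T,p)$ with $\tilde\mu,T\ge1$ and $p\in(0,1)$. We use the assumption of [Doe21, DZ20a].

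**Assumption (L):** For every $\mu\ge\tilde\mu$, the cGA with population size $\mu$ has runtime at most $\mu T$ on $f$ with probability at least $p$.

If $p\ge3/4$, the parallel-run cGA has expected runtime $O(\tilde\mu T\log(2\tilde\mu T))$ [Doe21, Theorem 2]. For a constant update factor $U>1$ and constant $p>1-U^{-2}$, the smart-restart cGA with budget factor $b$ has expected runtime
$$O(\max\{b\tilde\mu^2,\ T^2/b,\ \tilde\mu T\})=O(\tilde\mu T2^\Delta)$$
by [DZ20a, Theorem 1].

### 2.3 Black-Box Algorithms

A black-box algorithm [DJW06] knows $n$ and evaluates search points one after another. It may choose them randomly and depending on all fitness values seen so far. This covers every scheme that monitors frequencies, shares samples between runs, or changes $\mu$ during a run.

## 3 The Weighted-Restart cGA

The smart-restart cGA only tries guesses for $(\tilde\mu,T)$ on the line $T=b\tilde\mu$. We try all guesses, but give less time to those far from this line. We guess $p$ in the same manner.

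Let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing with $\Psi:=\sum_{d=0}^\infty1/\psi(d)<\infty$. Our default is $\psi(x)=(x+1)\ln^2(x+e)$. Write $\psi_r(x)=\min\{\psi(x),r\}$.

**Algorithm 1** (weighted-restart cGA with budget factor $b>0$). In round $r=1,2,\dots$, go through all integers $i,j\ge1$ and $k\ge0$ with
$$2^{i+j+k}\,\psi_r(|i-j+\log_2b|)\,\psi_r(k)\le2^r.\tag{1}$$
For each such choice, perform $2^{k+1}$ independent runs of the cGA with population size $2^i$, each for $2^{i+j}$ evaluations.

The runs are sequential, so only one frequency vector is stored.

## 4 Theoretical Analysis

### 4.1 A General Performance Guarantee

**Lemma 1.** Consider independent rounds $r=1,2,\dots$, where round $r$ uses at most $C2^r$ evaluations. Let $R\ge1$, and suppose that each round with $2^r\ge R$ fails with probability at most $e^{-2}$. Then the expected runtime is at most $5CR$.

*Proof.* The first round $r_0$ with $2^{r_0}\ge R$ satisfies $2^{r_0}\le2R$. The expected runtime is thus at most $C2^{r_0}\bigl(2+\sum_{m\ge1}(2e^{-2})^m\bigr)\le5CR$. ∎

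**Theorem 2.** Let $f$ satisfy Assumption (L) with any triple $(\tilde\mu,T,p)$, and let $V=\tilde\mu T/p$. For every $b>0$, the weighted-restart cGA has expected runtime
$$O\Bigl(V\cdot\min\{\psi(\Delta+1),\log(2V)\}\cdot\min\{\psi(\log_2(2/p)),\log(2V)\}\Bigr).$$
The implicit constant depends only on $\Psi$.

*Proof.* Fix a round $r$. Condition (1) implies $i+j+k\le r$. Hence $d=i-j$ takes at most $2r$ values and $k$ takes at most $r$ values. For fixed $d$ and $k$, the costs $2^{i+j+k+1}$ form a geometric sequence with ratio $4$. By (1), they sum to at most
$$\frac83\cdot\frac{2^r}{\psi_r(|d+\log_2b|)\,\psi_r(k)}.$$
Since $1/\psi_r\le1/\psi+1/r$, the round costs at most $\frac83(2\Psi+2)(\Psi+1)2^r$ evaluations.

Now choose
$$i=\lfloor\log_2\tilde\mu\rfloor+1,\qquad j=\lfloor\log_2T\rfloor+1,\tag{2}$$
and $k=\lceil\log_2(1/p)\rceil$. A round in which this choice satisfies (1) fails with probability at most $(1-p)^{2^{k+1}}\le e^{-2}$.

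Let $u=i+j+k$. Then $2^u\le8V$ and $|i-j+\log_2b|\le\Delta+1$. Put
$$R=2^u\min\{\psi(\Delta+1),2u+8\}\min\{\psi(k),2u+8\},$$
and let $2^r\ge R$. If $r\le2u+8$, the left side of (1) is at most $R$. Otherwise it is at most $2^ur^2\le2^{r/2-4}r^2\le2^r$. So (1) holds in both cases, and Lemma 1 gives the claim. ∎

The proof applies to any heuristic with a parameter $\mu$, and it uses Assumption (L) only for one value $\mu\le2\tilde\mu$. Consequently, when the assumption is known only for $\mu\le\mu^+$ with $\mu^+\ge2\tilde\mu$, the bound still holds for the unconditional expectation. In [DZ20a, Theorem 3], this situation required excluding an exceptional event.

Other trade-offs can be obtained in the same way. For a set $S$ of triples, let $\operatorname{vol}(S)$ be the volume of
$$\bigcup_{(\tilde\mu,T,p)\in S}[0,\tilde\mu]\times[0,T]\times[0,1/p].$$
Replacing the boxes by their interiors does not change this volume. By compactness, it is therefore the supremum of the volumes of the finite subsets of $S$.

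**Theorem 3.** Let $R\ge1$ be a function on some set of triples, with $\operatorname{vol}(\{s:R(s)\le\lambda\})\le C\lambda$ for all $\lambda\ge1$. Then there is a fixed sequence of cGA runs whose expected runtime is at most $240\,C\,R(s)$ whenever $f$ satisfies Assumption (L) with a triple $s$ from this set.

*Proof.* In round $r$, let $S=\{s:R(s)\le2^r\}$. For each pair $(i,j)$ that arises from a triple of $S$ via (2), let $q_{ij}$ be the supremum of $1/p$ over these triples. Perform $\lceil2q_{ij}\rceil\le3q_{ij}$ runs with population size $2^i$, each for $2^{i+j}$ evaluations.

The cells $(2^{i-2},2^{i-1}]\times(2^{j-2},2^{j-1}]\times[0,q_{ij})$ are disjoint and lie in the union defining $\operatorname{vol}(S)$. Hence the round costs at most $48\operatorname{vol}(S)\le48C2^r$ evaluations. If $R(s)\le2^r$, it fails with probability at most $e^{-2}$. Now apply Lemma 1. ∎

### 4.2 Specific Runtime Results

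Let $K$ be a sufficiently large constant, let $K\sqrt n\ln n\le\mu\le\operatorname{poly}(n)$, and let $(1-2/n)\mu$ be an even integer. Doerr [Doe21] proved that the cGA then optimizes Jump with jump size at most $\frac1{20}\ln n-1$ in $O(\mu\sqrt n)$ evaluations with probability $1-o(1)$. Jump size one is equivalent to OneMax.

To meet the integrality condition, we use the population sizes $2^i/(1-2/n)$ in Algorithm 1. This changes $T$ by a constant factor only. Since $\Delta=|\log_2(b\ln n)|+O(1)$, Theorem 2 with the default $\psi$ gives the following.

**Corollary 4.** On these functions, the weighted-restart cGA has expected runtime

- $O(n\log n)$ if $b=\Theta(1/\log n)$;
- $O(n\log n\,\log\log n\,(\log\log\log n)^2)$ if $b$ and $1/b$ are at most polylogarithmic in $n$;
- $O(n\log^2n)$ for every $b>0$.

For comparison, the guarantee of [DZ20a] is $O(n\log^2n)$ for constant $b$, and it deteriorates polynomially when $b$ is wrong by a polynomial factor.

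## 5 Lower Bounds

Throughout this section, we fix $p_0\in(0,1)$, consider only triples with $p\le p_0$, and put $\varepsilon=(1-p_0)/2$. Implicit constants in the lower bounds depend only on $p_0$.

### 5.1 The Attainable Guarantees

We say that a set $S$ of triples has *hardness at least $Q$ in dimension $n$* if the following holds. For every black-box algorithm there are $s\in S$ and $f:\{0,1\}^n\to\mathbb R$ such that $f$ satisfies Assumption (L) with $s$, and the expected runtime of the algorithm on $f$ is at least $Q$.

Our first lower bound places no restriction on $\tilde\mu$ and $T$.

**Theorem 5.** Every finite nonempty set $S$ of triples with a common $p$ has hardness $\Omega(\operatorname{vol}(S))$ in all sufficiently large dimensions.

The second allows different values of $p$ and controls the dimension.

**Theorem 6.** Let $n$ be sufficiently large in terms of $p_0$. Let $S$ be a finite nonempty set of triples with
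$$T\le\min\{\sqrt n,\ \tilde\mu/\ln n\}\qquad\text{and}\qquad\tilde\mu T/p\le2^{n^{1/3}}.$$
Suppose that all triples in $S$ have the same $p$, or that all satisfy $\tilde\mu\le T^2$. Then $S$ has hardness $\Omega(\operatorname{vol}(S))$ in dimension $n$.

We first draw the consequences. For fixed $p$, call $R:[1,\infty)^2\to[1,\infty)$ *attainable* if some black-box algorithm has expected runtime $O(R(\tilde\mu,T))$ whenever Assumption (L) holds with $(\tilde\mu,T,p)$, with a constant independent of $f$, $n$, $\tilde\mu$, and $T$.

**Corollary 7.** Fix $p\in(0,1)$ and $b>0$.

1. $R$ is attainable if and only if the union of the rectangles $[0,\tilde\mu]\times[0,T]$ with $R(\tilde\mu,T)\le\lambda$ has area $O(\lambda)$.
2. For nondecreasing $\varphi\ge1$, the bound $\tilde\mu T\varphi(\Delta)$ is attainable if and only if $\sum_{d\ge0}1/\varphi(d)<\infty$. In that case the weighted-restart cGA attains it.

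*Proof.* Part 1 follows from Theorem 3 and from Theorem 5 applied to finite subsets of $\{R\le\lambda\}$.

If the series in part 2 converges, use Theorem 2 with $\psi(x)=\varphi(\max\{x-1,0\})$. For the converse, fix $J$. For $d=0,\dots,J$, define $(\tilde\mu_d,T_d)$ by $b\tilde\mu_d/T_d=2^d$ and $\tilde\mu_dT_d\varphi(d)=\lambda$, where $\lambda$ is so large that all entries are at least one. Then $T_{d+1}\le T_d/\sqrt2$, so the strips $[0,\tilde\mu_d]\times(T_d/\sqrt2,T_d]$ are disjoint. Their total area is $(1-2^{-1/2})\lambda\sum_{d\le J}1/\varphi(d)$. By part 1, the sum is bounded independently of $J$. ∎

**Corollary 8.** In dimension $n$, the triples with $\tilde\mu T=n$ and $p=p_0$ have hardness $\Omega(n\log n)$. The triples with $\tilde\mu T/p=n^2$ have hardness $\Omega(n^2\log^2n)$. Theorem 2 matches both bounds.

*Proof.* We apply Theorem 6 to finite subsets of the following sets. For the first claim, take $1\le T\le\sqrt{n/\ln n}$ and $\tilde\mu=n/T$. The volume is at least $n\ln\sqrt{n/\ln n}$.

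For the second, take $n^{1/4}\le T\le n^{1/2}$, $T^{3/2}\le\tilde\mu\le T^2$, and $p=\tilde\mu T/n^2\le n^{-1/2}$. The volume is at least
$$\iint\frac{n^2}{\tilde\mu T}\,d\tilde\mu\,dT=\frac3{64}\,n^2\ln^2n.\qquad∎$$

### 5.2 Hiding the Optima

Both proofs start from a base function $g$ and two statistics $\nu(x)$ and $\theta(x)$ that indicate what kind of run produced a sample $x$. We then scatter optima, with a density depending on these statistics. We need the following data.

- A finite nonempty set $S$ of triples, and constants $K\ge1$ and $\gamma\in(0,\frac13]$.
- Positive functions $\bar\nu(\mu,T)$ and $\bar\theta(\mu,T)$, both nondecreasing in $\mu$, such that $\bar\nu\bar\theta/\mu$ is nonincreasing in $\mu$. For $s=(\tilde\mu,T,p)$, put
$$\nu_s=\bar\nu(\tilde\mu,T),\qquad\theta_s=\bar\theta(\tilde\mu,T),\qquad q_s=\frac{\tilde\mu T}{p\,\nu_s\theta_s}.$$
Let $W$ be the volume of $\bigcup_{s\in S}[0,\nu_s]\times[0,\theta_s]\times[0,q_s]$.
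- An integer $h\ge1$ with $2^h\ge W$, and $H=\lceil2^{h+1}/\varepsilon\rceil$.
- Functions $g:\{0,1\}^n\to\mathbb R$ and $\nu,\theta:\{0,1\}^n\to(0,\infty)$, and a surjection $\operatorname{key}:\{0,1\}^n\to\{0,\dots,2^h-1\}$. The key depends only on positions on which $\nu$ and $\theta$ do not depend.

In a run of the cGA on $g$, let $U_t$ be the event that a sample from $\tau^t$ takes each key value with probability at least $2^{-h-1}$.

**Lemma 9.** Suppose that for all $(\tilde\mu,T,p)\in S$ and all $\mu\ge\tilde\mu$, the run on $g$ has the following properties, where $N=\lceil\gamma\mu T\rceil$.

**(G1)** $\Pr[U_t]\ge1-\varepsilon/2$ for all $t<\min\{N,H\}$.

**(G2)** If $N\le H$ and $\lfloor N/2\rfloor\le t<N$, then with probability at least $1-\varepsilon/2$, both $\nu(X^t)/\bar\nu(\mu,T)$ and $\theta(X^t)/\bar\theta(\mu,T)$ lie in $[1/K,K]$.

Then $S$ has hardness at least $\gamma\varepsilon W/(40K^4)$ in dimension $n$.

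*Proof.* Let $\Lambda=4K^2/(\gamma\varepsilon)$. For $s\in S$, define
$$\delta_s(x)=\frac{\Lambda}{q_s\nu(x)\theta(x)}\cdot\mathbf 1\bigl[\nu_s\le K\nu(x),\ \theta_s\le K\theta(x)\bigr].$$
Given also $z\in\{0,\dots,2^h-1\}$, call $x$ *marked* if
$$(\operatorname{key}(x)-z)\bmod2^h\le2^h\delta_s(x).$$
Let $f_{s,z}$ equal $1+\max g$ on marked points and $g$ elsewhere. Every point with key $z$ is marked, so the optima of $f_{s,z}$ are exactly the marked points. Any algorithm behaves identically on $f_{s,z}$ and on $g$ until it evaluates a marked point.

*The function $f_{s,z}$ satisfies Assumption (L) with $s$.* Let $\mu\ge\tilde\mu$, and let $P$ be the probability that one of $X^0,\dots,X^{N-1}$ is marked in the run on $g$. As $\gamma\le\frac13$ and $\mu T\ge1$, we have $2N-1\le\mu T$. So it suffices to show $P\ge p$. Assume that $P<p$.

First let $N\le H$. For $\lfloor N/2\rfloor\le t<N$, let $E_t$ be the intersection of $U_t$ with the event in (G2). Then $\Pr[E_t]\ge1-\varepsilon$. On $E_t$, the monotonicity assumptions show that the indicator in $\delta_s(X^t)$ equals one and that $\nu(X^t)\theta(X^t)\le K^2\nu_s\theta_s\mu/\tilde\mu$. Hence
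$$\delta_s(X^t)\ge\delta:=\frac{\Lambda p}{K^2\mu T}.$$

If $\delta\ge1$, then $P\ge1-\varepsilon\ge p$, a contradiction. Otherwise, condition on the first $t$ iterations and on the bits of $X^t$ that the key does not use. On $E_t$, the point $X^t$ is then marked with probability at least $\delta/2$. So $X^t$ is the first marked point among $X^0,X^1,\dots$ with probability at least
$$\frac\delta2\bigl(\Pr[E_t]-P\bigr)\ge\frac{\varepsilon\delta}2.$$
Summing over at least $\gamma\mu T/2$ values of $t$ gives $P\ge p$, again a contradiction.

If $N>H$, the same argument with $E_t=U_t$, $\delta=2^{-h}$, and all $t<H$ gives $P\ge H\varepsilon2^{-h-1}\ge1$. This contradiction completes the first part.

*Every algorithm is slow on some $f_{s,z}$.* Let $Q=\lfloor W/(5\Lambda K^2)\rfloor$, and let $x_1,\dots,x_Q$ be the first queries of the algorithm on $g$. Their law depends on neither $s$ nor $z$. For $y_1,y_2\ge0$, put
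$$F(y_1,y_2)=\mathbb E\sum_{i=1}^Q\frac{\mathbf 1[y_1\le K\nu(x_i),\ y_2\le K\theta(x_i)]}{\nu(x_i)\theta(x_i)}.$$
This function is nonincreasing in both arguments and has integral $K^2Q$. If $4\Lambda F(\nu_s,\theta_s)\ge q_s$ held for all $s\in S$, then all boxes defining $W$ would lie below the graph of $4\Lambda F$. This would give $W\le4\Lambda K^2Q<W$. Hence some $s\in S$ satisfies
$$\mathbb E\sum_{i=1}^Q\delta_s(x_i)=\frac{\Lambda F(\nu_s,\theta_s)}{q_s}<\frac14.$$

For uniformly random $z$, a fixed $x$ is marked with probability at most $\delta_s(x)+2^{-h}$. So some query among the first $Q$ is marked with probability at most $\frac14+Q2^{-h}\le\frac12$. The same bound then holds for some fixed $z$. On this $f_{s,z}$, the expected runtime is at least $(Q+1)/2\ge W/(10\Lambda K^2)$. ∎

Both constructions below use *parity blocks*. These are disjoint sets of $\ell=\lceil\sqrt n\rceil$ positions that enter only through their parities. The key is always the number whose binary digits are the parities of $h$ such blocks. We also use the elementary fact that
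$$|y-y'|\le C\quad\text{implies}\quad\max\{1,|y|\}\le(1+C)\max\{1,|y'|\}.\tag{3}$$

### 5.3 Proof of Theorem 5

The base function is OneMax on half of the positions, perturbed by parities. The cGA climbs it at a steady pace until genetic drift stops the progress. The height reached therefore reveals $\min\{\mu,T\}$.

**Construction.** Take $\gamma=\frac13$, $\bar\nu=1$, and $\bar\theta(\mu,T)=\min\{\mu,T\}$. Then $q_s=\max\{\tilde\mu,T\}/p$. Each rectangle $[0,\tilde\mu]\times[0,T]$ equals $[0,\theta_s]\times[0,pq_s]$ or its mirror image, so $W\ge\operatorname{vol}(S)/2$. Fix $h$ with $2^h\ge W$. Both $h$ and $H$ stay fixed as $n\to\infty$.

Let $B$ be a set of $m=\lfloor n/2\rfloor$ positions, and put
$$c(x)=m^{-1/2}\sum_{i\in B}\bigl(x_i-\tfrac12\bigr).$$
Outside $B$, reserve $h$ parity blocks for the key and $\lceil n^{1/3}\rceil$ further ones. The parities of the latter are the binary digits of a number $\omega(x)\in[0,1)$. Define
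$$g=c+\omega,\qquad\nu=1,\qquad\theta=\max\{1,|c|\}.$$

**Parities.** Call a position *untouched* if the two samples agreed on it in every iteration so far. Its frequency is then $\frac12$. In each iteration, untouched positions remain so independently with probability $\frac12$. A given block thus loses all its untouched positions within $H$ iterations with probability $(1-2^{-H})^\ell$. With probability $1-o(1)$, uniformly in $\mu$, this happens to no block.

As long as each block has an untouched position, the parities of the new samples are uniform, mutually independent, and independent of the bits in $B$, given the past. This proves (G1). It also lets us assume, at a cost of $o(1)$ in probability, that all $\omega$-values are drawn independently and uniformly from their range.

**The height of a sample.** We claim that, for large $n$ and uniformly in $\mu\in[1,3H]$ and $t<H$, with probability at least $1-\varepsilon/2$ we have
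$$\theta(X^t)=\Theta\bigl(\max\{1,\min\{t/\mu,\mu\}\}\bigr),\tag{4}$$
with constants depending only on $\varepsilon$. This implies (G2): there we have $\mu\le3H$ and $T/6-1/2\le t/\mu\le T/3$, so the right side of (4) is $\Theta(\min\{\mu,T\})$.

By compactness, it suffices to prove (4) for fixed $t$ along any sequence with $n\to\infty$ and $\mu_n\to\mu\in[1,3H]$. We show that $c(X^t)$ then converges in distribution to a variable with variance at most $\frac14$ and mean $\Theta(\min\{t/\mu,\mu\})$, with absolute constants. By Chebyshev's inequality, this limit differs from its mean by less than $\varepsilon^{-1/2}$ with probability at least $1-\varepsilon/4$. Together with (3), this gives (4).

*Change of measure.* Consider the *neutral process*, in which the first sample always wins. Its positions evolve independently. For $r=1,\dots,t$, let $G_r=c(\text{winner})-c(\text{loser})$ in iteration $r$. Restricted to $B$, the winners, the losers, and $X^t$ in the run on $g$ have density
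$$\prod_{r=1}^t\bigl(1+\Phi_n(G_r)\bigr),\qquad\Phi_n(y)=\mathbb E\operatorname{sgn}(y+\omega-\omega'),$$
with respect to the neutral process. Here $\omega$ and $\omega'$ are independent $\omega$-values. The functions $\Phi_n$ converge uniformly to the continuous odd function $\Phi$ with $\Phi(y)=2y-y^2$ on $[0,1]$ and $\Phi(y)=1$ for $y\ge1$.

*One neutral position.* For a position in $B$, let $D_r\in\{-1,0,1\}$ be the winner's bit minus the loser's bit in iteration $r$, and let $\xi$ be its bit in $X^t$. By symmetry, $(D_1,\dots,D_t,\xi-\frac12)$ is centered. Its law depends continuously on the population size and on the margin $1/n$. It therefore converges to the law for population size $\mu$ and margin zero.

In this limit, $v_r=D_1+\dots+D_r$ is a Markov chain, and the frequency after $r$ iterations is $\chi(v_r)$, where $\chi(v)$ is $\frac12+v/\mu$ capped to $[0,1]$. From $v$, the chain moves in each direction with probability $y_v=\chi(v)(1-\chi(v))\le\frac14$. Put
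$$\sigma_r^2=\mathbb E D_r^2\in[2^{-r},\tfrac12],\qquad\kappa_r=\mathbb E\bigl[D_r(\xi-\tfrac12)\bigr].$$

We have $\kappa_r\ge0$. Indeed, if a function on $\mathbb Z$ has increments $e_v\ge0$, then its image under the transition operator has increments
$$(1-y_v-y_{v+1})e_v+y_{v+1}e_{v+1}+y_ve_{v-1}\ge0.$$
So $u(v)=\mathbb E[\chi(v_t)\mid v_r=v]$ is nondecreasing, and
$$\kappa_r=\mathbb E\bigl[y_{v_{r-1}}\bigl(u(v_{r-1}+1)-u(v_{r-1}-1)\bigr)\bigr]\ge0.$$

Next, $|v_t|\le\lceil\mu/2\rceil\le\mu$. Hence $|\chi(v_t)-\frac12|$ lies between $|v_t|/(2\mu)$ and $|v_t|/\mu$, and $\mathbb Ev_t^2=\sum_{r\le t}\sigma_r^2\le\min\{t,\mu^2\}$. If $\mathbb Ev_t^2<\mu^2/32$, then $\Pr[|v_r|\le\mu/4]\ge\frac12$ for all $r\le t$. In that case all $\sigma_r^2\ge\frac3{16}$, and so $\mathbb Ev_t^2\ge3t/16$. Altogether,
$$\sum_{r=1}^t\kappa_r=\mathbb E\bigl[v_t(\chi(v_t)-\tfrac12)\bigr]=\Theta\bigl(\mathbb Ev_t^2/\mu\bigr)=\Theta(\min\{t/\mu,\mu\}).\tag{5}$$

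*The limit.* The $D_r$ are martingale differences and hence uncorrelated. By the central limit theorem for bounded triangular arrays, $(G_1,\dots,G_t,c(X^t))$ converges in the neutral process to
$$\Bigl(Z_1,\dots,Z_t,\ Z_0+\sum_{r=1}^t\frac{\kappa_r}{\sigma_r^2}Z_r\Bigr).$$
Here $Z_0,\dots,Z_t$ are independent centered Gaussians, $Z_r$ has variance $\sigma_r^2$ for $r\ge1$, and the last coordinate has variance $\frac14$.

The densities above are bounded and converge uniformly to a continuous function. So the limit for the run on $g$ is the same vector under the density $\prod_{r\ge1}(1+\Phi(Z_r))$. This reweighting preserves independence. As $\Phi$ is odd, it also preserves the second moment of each $Z_r$. The last coordinate therefore has variance at most $\frac14$.

The new mean of $Z_r$ is $\mathbb E[Z_r\Phi(Z_r)]=\Theta(\sigma_r^2)$, because $y^2\mathbf 1[|y|\le1]\le y\Phi(y)\le2y^2$ and $\sigma_r\le1$. Since all $\kappa_r\ge0$, the last coordinate has mean $\Theta(\sum_r\kappa_r)$. By (5), this proves the claim, and Lemma 9 gives Theorem 5. ∎

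### 5.4 Proof of Theorem 6

Now a sample has to reveal both $T$ and $\min\{\mu,T^2\}$. One block of positions will serve as a clock. A second block will accumulate the squared genetic drift of a single neutral frequency.

**Construction.** Take $\bar\nu(\mu,T)=\min\{\mu,T^2\}$ and $\bar\theta(\mu,T)=T$. If $\tilde\mu\le T^2$ throughout $S$, then $W=\operatorname{vol}(S)$. If $p$ is common to all triples, compare the slices in which the second coordinate equals $y$. The slice for $\operatorname{vol}(S)$ has area $\max\{\tilde\mu/p:T\ge y\}$. The slice for $W$ contains a rectangle of this area, since $\nu_sq_s=\tilde\mu/p$. So $W\ge\operatorname{vol}(S)$ in both cases. All side lengths are at most $2^{n^{1/3}}$, so $h=\lceil n^{2/5}\rceil$ satisfies $2^h\ge W$.

Reserve position $1$, two sets $A$ and $B$ of $m=\lfloor n/3\rfloor$ positions each, and $h+2$ parity blocks, all disjoint. Of these blocks, $h$ define the key and two define a *type* in $\{0,1,2,3\}$. Put
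$$a(x)=m^{-1/2}\sum_{i\in A}(x_i-\tfrac12),\qquad c(x)=m^{-1/2}\sum_{i\in B}(x_i-\tfrac12).$$
Let $g$ be any real function that orders the search points, including ties, like the lexicographic order of
$$\begin{cases}(0,\ x_1,\ a(x))&\text{if }x\text{ has type }0,\\(1,\ -x_1,\ a(x))&\text{if }x\text{ has type }1,\\(2,\ 0,\ -a(x))&\text{if }x\text{ has type }2,\\(3,\ 0,\ c(x))&\text{if }x\text{ has type }3.\end{cases}$$
Finally, let
$$\theta=\max\{1,|c|\},\qquad\nu=\theta^2/\max\{1,|a|\}.$$

Fix a triple of $S$ and $\mu\ge\tilde\mu$. Then $\mu\ge T\ln n$. For constant $\gamma$ and large $n$, we thus have $N\le2\gamma\mu T$. Ties cancel on exchanging the two samples $X$ and $Y$, so the expected change of frequency $i$ before capping is
$$\mu^{-1}\,\mathbb E\bigl[\operatorname{sgn}(g(X)-g(Y))(X_i-Y_i)\bigr].\tag{6}$$

**Frequencies stay central.** We use a standard martingale argument, as in [SW19, DZ20b]. Consider a set of positions, and the first time at which one of their frequencies leaves $[\frac14,\frac34]$. No capping occurs in these positions until then.

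Suppose that until this time (6) is at most $C_1/(\mu\sqrt n)$ in absolute value, where $C_1$ is an absolute constant. Choose $\gamma=\min\{2^{-11},1/(16C_1)\}$. Over $N$ iterations, the expected changes of one frequency add up to at most $\frac18$ in absolute value. The martingale part has increments of size at most $2/\mu$. By the maximal form of Azuma's inequality, it reaches $\frac18$ in absolute value with probability at most
$$2\exp\bigl(-\mu^2/(512N)\bigr)\le2n^{-2}.$$
So with probability at least $1-2/n$, all these frequencies stay in $[\frac14,\frac34]$ up to time $N$. We apply this twice, with $C_1$ large enough for both applications.

**Parities.** Suppose that all frequencies of the parity blocks are in $[\frac14,\frac34]$, and let $i$ belong to such a block. Given $X_i$ and $Y_i$, the parity of this block in each sample is within total variation distance $2^{-\ell}$ of uniform. With exactly uniform parities, (6) would vanish. Hence (6) is at most $2^{2-\ell}/\mu$ in absolute value, and these frequencies stay central with probability at least $1-2/n$.

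While they do, each key value has probability at least $2^{-h}(1-2^{-\ell})^h\ge2^{-h-1}$. This proves (G1).

Now let $N\le H$. While the parity frequencies are central, the pair of types in an iteration is within total variation distance $4\cdot2^{-\ell}$ of uniform. Given the past, it is independent of the bits in $A\cup B\cup\{1\}$. On these positions, we can thus couple the run with an *ideal process* whose types are drawn independently and uniformly. The coupling fails with probability at most $2/n+4H2^{-\ell}=o(1)$. From now on we work with the ideal process.

**Expected changes.** Let $\zeta$ be the first time at which a frequency in $A\cup B\cup\{1\}$ leaves $[\frac14,\frac34]$, and consider a time $r<\zeta$. For $i\in A$ or $i\in B$, let $D$ be the sum of $X_j-Y_j$ over the other positions of the same set. Define
$$d_i=\mathbb E\bigl[\operatorname{sgn}(D+X_i-Y_i)(X_i-Y_i)\bigr]=\tau_i^r(1-\tau_i^r)\bigl(2\Pr[D=0]+\Pr[|D|=1]\bigr).$$
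Then $d_i=\Theta(m^{-1/2})$, which is the estimate familiar from OneMax [Dro06, SW19]. To see this, note that the characteristic function of $X_j-Y_j$ at $y$ lies between $\cos^2(y/2)$ and $1-\frac34\sin^2(y/2)$. Fourier inversion gives $\Pr[D=1]=\Pr[D=-1]\le\Pr[D=0]=\Theta(m^{-1/2})$.

Put $w_r=2\tau_1^r-1$, so that $\Pr[X_1=Y_1]=(1+w_r^2)/2$. Iterations in which the types differ contribute zero to (6). The other iterations contribute as follows.

- For $i=1$, the contributions of types $0$ and $1$ cancel, so (6) is zero.
- For $i\in B$, only type $3$ contributes, so (6) equals $d_i/(16\mu)$.
- For $i\in A$, the samples are compared by $a$ with probability $\frac2{16}\cdot\frac{1+w_r^2}2$, and by $-a$ with probability $\frac1{16}$. So (6) equals $w_r^2d_i/(16\mu)$.

In particular, the martingale argument above gives $\Pr[\zeta\le N]\le2/n$.

Fix $t$ as in (G2). Then $t=\Theta(\mu T)$, which tends to infinity with $n$. Let $I=\sum_{r<t\wedge\zeta}w_r^2$, and extend $a$ and $c$ to frequency vectors by the same formulas. On $\{\zeta>t\}$, the expected changes of $c(\tau^r)$ up to time $t$ add up to $\Theta(T)$, and those of $a(\tau^r)$ add up to $\Theta(I/\mu)$.

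Before time $\zeta$, each increment of these two processes has conditional second moment at most $1/(2\mu^2)$. Their martingale parts at time $t\wedge\zeta$ thus have variance at most $N/(2\mu^2)\le1$. Given $\tau^t$, sampling $X^t$ adds a centered error of variance at most $\frac14$ to each. By Chebyshev's inequality and (3), with probability at least $1-\varepsilon/8-o(1)$,
$$\theta(X^t)=\Theta(T),\qquad\max\{1,|a(X^t)|\}=\Theta(\max\{1,I/\mu\}).\tag{7}$$

**The accumulated genetic drift.** It remains to show that $I=\Theta(T^2)$ with sufficient probability. Until time $\zeta$, the process $v_r=\mu w_r/2$ is a symmetric walk on the integers. It moves by one with a probability between $\frac38$ and $\frac12$, and stays put otherwise. Hence $\mathbb Ev_{r\wedge\zeta}^2\le r/2$ and $\mathbb EI\le t^2/\mu^2$. By Markov's inequality, $I=O(T^2)$ with probability at least $1-\varepsilon/8$.

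For the lower bound, let $\eta=\varepsilon/128$ and $L=\lceil\eta\sqrt t\rceil\le2\eta\sqrt t$. Let $M$ be the number of times $r<t\wedge\zeta$ with $|v_r|<L$. Define $\phi(v)=v^2$ for $|v|\le L$, and $\phi(v)=2L|v|-L^2$ otherwise. This function is convex and at most $2L|v|$, and its second difference is $2$ at integers with $|v|<L$. Therefore
$$\tfrac38\,\mathbb EM\le\mathbb E\phi(v_{t\wedge\zeta})\le2L\sqrt{t/2}.$$
It follows that $\mathbb EM\le8\eta t$ and $\Pr[M\ge t/2]\le\varepsilon/8$. If $M<t/2$ and $\zeta>t$, then
$$I\ge\frac t2\cdot\frac{4L^2}{\mu^2}=\Omega(T^2).$$

Combining these bounds with (7), we obtain $\theta(X^t)=\Theta(T)$ and
$$\nu(X^t)=\Theta\Bigl(\frac{T^2}{\max\{1,T^2/\mu\}}\Bigr)=\Theta(\min\{\mu,T^2\}).$$
Including the coupling, the failure probability is at most $3\varepsilon/8+o(1)\le\varepsilon/2$. All error terms are uniform in the triple and in $\mu$. This proves (G2), and Lemma 9 gives Theorem 6. ∎

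## 6 Conclusion

The exponential dependence of the smart-restart guarantee on $\Delta$ can be replaced by an almost linear one, and no lower bound on the success probability needs to be known. For fixed $p$, a single area condition describes all guarantees in terms of $\tilde\mu$ and $T$ that are possible under Assumption (L). Each of them is attained by a fixed sequence of restarts. Monitoring the frequencies or adapting the population size therefore improves such worst-case guarantees by at most a constant factor.

Three questions remain open. For unknown $p$, we determined the worst-case loss, but we proved the volume condition necessary only in the range of Theorem 6. Our hard functions have many optima, and we do not know whether a unique optimum permits better guarantees. Finally, we did not optimize constants or run experiments, so the practical comparison with the smart-restart cGA is still to be made.
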